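# Which Strings Can Be Most Probable for a Probabilistic Finite State Machine?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generative probabilistic finite automaton with only two states can have an arbitrarily long most probable (consensus) string. We ask which strings can be consensus strings when the number $n$ of states is given, there are no empty transitions, and the probabilities are arbitrary. We answer this up to a constant factor in $n$. Every such string is a concatenation of periodic pieces whose periods add up to $O(n)$. Conversely, every string made of pieces whose periods add up to $n-1$ is the unique consensus string of an automaton with $n$ states. We also show that, for fixed $n$ and a fixed alphabet of at least two letters, the number of possible consensus strings of length at most $L$ is $\Theta(L^{n-1})$.

## 1 Introduction

A probabilistic finite automaton (PFA) defines a distribution over strings, and decoding with it means returning one of these strings. One may return the label of a most probable path, as the Viterbi algorithm does. One may also return the *consensus string*, for which the sum over all paths is largest.

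The possible outputs of the first method are easy to describe. Deleting a cycle never makes a path less probable, so with $n$ states some best path has fewer than $n$ transitions. This fails for the second method. Take two states, each with a loop on $a$ of probability $1-\varepsilon$. Let the automaton start in the first, move to the second on $a$ with probability $\varepsilon$, and stop in the second with probability $\varepsilon$. Then $a^k$ has probability $k\varepsilon^2(1-\varepsilon)^{k-1}$, which is largest near $k=1/\varepsilon$. This consensus string is long but very simple. Could suitably chosen real probabilities also make a long and irregular string win?

Work on the consensus string has mostly concerned its computation, which is $\mathcal{NP}$-hard [Goodman, 1998, Casacuberta and de la Higuera, 2000, Lyngsø and Pedersen, 2002]. De la Higuera and Oncina [2013] proved by deleting cycles that a string of probability $p$ has length at most $(n+1)^2/p$, and derived an algorithm polynomial in $1/p$. Norris et al. [2014] proved a related bound: in a Markov chain with $n$ states, a hitting time equals $t$ with probability at most $n/t$. Such bounds put no restriction on the shape of the consensus string, because its probability can be arbitrarily small.

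Questions of shape have been studied when only strings of one length compete. Kuo [2004] showed that the most probable state sequence of a given length in a generic Markov chain can be rearranged into a single periodic part with a bounded prefix and suffix. No sum over paths is involved there. Following Shallit and Wang [2001], Gill [2024] studied the number of states that a probabilistic *acceptor* needs in order to prefer a string to all others of its length. Kjos-Hanssen [2026] proved that three states always suffice. Gill [2024, Remark 2.5] mentions, without pursuing it, a variant for acceptors in which all lengths compete. We know of no corresponding result for generative automata.

This paper contains three results on PFA without empty transitions. They involve the *period sum* $\rho(w)$, the least total of the periods of the pieces over all ways of cutting $w$ into pieces. The first (Section 3) is that every consensus string satisfies $\rho(w)=O(n)$, whatever the probabilities and the alphabet. More generally, a string that is $R$ times less probable than the best one satisfies $\rho(w)=O(n(1+\log R))$. The second (Section 4) is an algorithm that makes any string $w$ the unique consensus string of a PFA with $\rho(w)+1$ states. The least number of states needed is therefore $\Theta(\rho(w))$ for non-empty $w$. The third (Section 5) is that, for fixed $n$ and a fixed alphabet of at least two letters, the set of all possible consensus strings has polynomial growth of degree exactly $n-1$.

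## 2 Definitions and notations

### 2.1 Strings and periods

Let $\Sigma$ be a finite alphabet and $\lambda$ the empty string. The *positions* of $w=a_1\cdots a_L$ are $0,\dots,L$, and $w(i,j]$ is the substring $a_{i+1}\cdots a_j$. Two strings are *incomparable* if neither is a prefix of the other.

An integer $\pi\ge1$ is a *period* of $y$ if any two letters of $y$ at distance $\pi$ are equal. For $y\neq\lambda$, the smallest period is written $\mathrm{per}(y)$. It is at most $|y|$.

**Definition 1.** *The* period sum *of $w$ is*
$$\rho(w)=\min\{\mathrm{per}(y_1)+\dots+\mathrm{per}(y_r)\;:\;w=y_1\cdots y_r,\ y_t\ne\lambda\},$$
*with $\rho(\lambda)=0$.*

For instance, $\rho(a^{100}(bc)^{50}b\,a^7)=4$. Restricting or concatenating factorisations shows that $\rho(u)\le\rho(w)$ when $u$ is a substring of $w$, that $\rho(uv)\le\rho(u)+\rho(v)$, and that $\rho(u)\le|u|$.

The *reduced factorisation* of $w$ is the optimal one for which $(|y_1|,|y_2|,\dots)$ is lexicographically largest. In it, $y_t$ followed by the first letter of $y_{t+1}$ does not have period $\mathrm{per}(y_t)$. Otherwise that letter could be moved into $y_t$ at no cost.

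### 2.2 Probabilistic finite automata

We use the model of de la Higuera and Oncina [2013].

**Definition 2.** *A* PFA *is a tuple $\mathcal A=\langle\Sigma,Q,S,F,\delta\rangle$, with $Q$ finite, $S,F:Q\to[0,1]$ and $\delta:Q\times\Sigma\times Q\to[0,1]$, such that $\sum_qS(q)=1$ and, for every state $q$,*
$$F(q)+\sum_{a,q'}\delta(q,a,q')=1.$$

Throughout, $n=|Q|$. The *weight* of a path is the product of the probabilities of its transitions. Let $M_u(q,q')$ be the total weight of the paths from $q$ to $q'$ labelled $u$. Viewing $S$ as a row vector and $F$ as a column vector, $Pr_{\mathcal A}(w)=SM_wF$.

A path for $w$ is given by its states $X_0,\dots,X_L$. Its *probability* is its weight multiplied by $S(X_0)F(X_L)$, and it is *accepting* if this is positive. We write $p_{\rm opt}=\max_wPr_{\mathcal A}(w)$ and assume $p_{\rm opt}>0$. A *consensus string* is any string of probability $p_{\rm opt}$, so ties are allowed unless we say "unique".

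### 2.3 The problem

We turn the usual problem around.

**Name:** Inverse consensus string (ICS)
**Instance:** A string $w\in\Sigma^\star$
**Question:** Find a PFA with as few states as possible whose unique consensus string is $w$.

The least number of states is denoted by $\kappa(w)$.

### 2.4 Three simple properties

**Property 1.** *The $\rho(u)$ longest suffixes of $u$ are pairwise incomparable.*

Indeed, suppose that $u(j,|u|]$ is a prefix of $u(i,|u|]$, with $i<j<\rho(u)$. Then $u(i,|u|]$ has period $j-i$, so $\rho(u)\le i+(j-i)=j$, a contradiction.

Let $P(q,u)=\sum_{q'}M_u(q,q')$ be the probability that the output produced from $q$ begins with $u$, and let $\mu(u)=\max_qP(q,u)$. Then $\mu(u)\le1$ and $\mu(uv)\le\mu(u)\mu(v)$. In particular, $\mu$ does not decrease when we pass to a substring.

**Property 2.** *If $v_1,\dots,v_h$ are pairwise incomparable, then $\sum_iP(q,v_i)\le1$ for every $q$. If they are also suffixes of $u$, then $\mu(u)\le n/h$.*

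The first claim concerns disjoint events. For the second, $h\mu(u)\le\sum_i\mu(v_i)\le\sum_q\sum_iP(q,v_i)\le n$. This averaging over the place where a string is cut is adapted from Norris et al. [2014, Lemma 2.1].

Finally, let $B(q)=\max_v(M_vF)(q)$ be the probability of the best string from $q$.

**Property 3.** *For all $u,q,q'$, we have $M_u(q,q')B(q')\le B(q)$ and $(SM_u)(q')B(q')\le p_{\rm opt}$.*

This follows by appending to $u$ the best string from $q'$.

## 3 Consensus strings are repetitive

Can the number of states alone limit the shape of a consensus string? The following proposition shows that it does.

**Proposition 1.** *There is an absolute constant $C$ such that, for every* PFA *$\mathcal A$ with $n$ states and every string $w$ of positive probability,*
$$\rho(w)\le n\left(C+90\ln\frac{p_{\rm opt}}{Pr_{\mathcal A}(w)}\right).$$

If $w$ has no substring $v^k$ with $v\neq\lambda$, then each piece $y$ has $|y|<k\,\mathrm{per}(y)$. We thus obtain a length bound in which no probability appears.

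**Corollary 1.** *Every consensus string $w$ of a* PFA *with $n$ states has $\rho(w)\le Cn$. If $w$ has no substring $v^k$ with $v\ne\lambda$, then $|w|\le Ckn$.*

*Proof of the proposition.* We cut each path into stages and give each stage a share of the $n$ states. A stage that lasts much longer than its share is unlikely at any prescribed place in $w$. The difficulty is that different paths have their long stages at different places. A covering argument deals with this.

*The clock.* Let $L=|w|$. Put $c(i)=\rho(w(0,i])$ for $0\le i\le L$, and $c(L+1)=\rho(w)+1$. The clock $c$ advances by $0$ or $1$ at each step, and
$$c(j)-c(i)\le\rho(w(i,j])\qquad(i\le j\le L).\tag{1}$$

*The stages.* States with $B(q)=0$ lie on no accepting path, and we ignore them. The *level* of any other state is $\ell(q)=\lfloor\log_4B(q)\rfloor$. Let $k_1<\dots<k_N$ be the levels that occur, and put
$$\nu_s=\sum_{q\,:\,\ell(q)\ge k_s}2^{k_s-\ell(q)}.$$
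Then $\nu_s\ge1$. Each state contributes at most $2$ to the sum of the $\nu_s$, so $\sum_s\nu_s\le2n$.

Given an accepting path for $w$, position $i$ belongs to *stage* $s$ if $\min_{j\ge i}\ell(X_j)=k_s$. This minimum is non-decreasing in $i$, so the stages are consecutive intervals, some possibly empty. Let $f_s$ be the number of positions in stages $1,\dots,s$, and let $\tau_s=c(f_s)$. For every path, $\tau_0=0$ and $\tau_N=\rho(w)+1$.

We need two lemmas, whose proofs are given afterwards. Put
$$\varepsilon(s,h)=33\,(\nu_s/h)^{3/2}e^{-h/(3n)}.$$

**Lemma 1.** *Let $s_1<\dots<s_r$ be stages. For each $t$, let $h_t\ge\nu_{s_t}$ be an integer and let $i_t<j_t\le L$ be positions with $c(j_t)-c(i_t)\ge3h_t$. Consider the accepting paths for $w$ in which, for every $t$, stage $s_t$ contains both $i_t$ and $j_t$. Their total probability is at most $p_{\rm opt}\prod_t\varepsilon(s_t,h_t)$.*

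The second lemma does not involve automata. Let $\Omega$ be a finite measure space with real functions $\tau_0=0,\tau_1,\dots,\tau_N$, and let $b_1,\dots,b_N\ge0$. Consider a finite set of *types*. Each type $t$ has a stage $s(t)\in\{1,\dots,N\}$, positive numbers $m_t,d_t,\varepsilon_t$, and an event "$t$ occurs".

A *pin* is a pair $(t,z)$ with $z\in\mathbb Z$. It *holds* if $t$ occurs and $zm_t\le\tau_{s(t)-1}<(z+1)m_t$. A *certificate* is a set of pins belonging to distinct stages, and it holds if all its pins do. Its *cost* is the product of their numbers $\varepsilon_t$. The empty certificate has cost $1$.

**Lemma 2.** *Suppose that:*

*(i) $\tau_s-\tau_{s-1}\le d_t$ whenever a type $t$ of stage $s$ occurs, and $\tau_s-\tau_{s-1}\le b_s$ whenever none occurs;*

*(ii) the event that a given certificate holds has measure at most its cost.*

*Put $g_t=350\,\varepsilon_tm_te^{3d_t/m_t}$, and let $m^*>0$ be at least every $m_t$. Then, for $\xi\ge0$, the event*
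$$\tau_N\ge\sum_sb_s+\sum_tg_t+\xi m^*$$
*has measure at most $e^{-\xi}$.*

We apply Lemma 2 to the set $\Omega$ of accepting paths for $w$. The measure of a path is its probability divided by $p_{\rm opt}$. The types are the pairs $t=(s,h)$, where $h$ is a power of two with $\nu_s\le h\le\rho(w)+1$. Such a type occurs if $5h\le\tau_s-\tau_{s-1}<10h$. We set
$$d_t=10h,\qquad m_t=\min(h,90n),\qquad\varepsilon_t=\varepsilon(s,h),\qquad b_s=10\nu_s.$$

Condition (i) holds because some type of stage $s$ occurs as soon as $\tau_s-\tau_{s-1}\ge10\nu_s$.

For (ii), suppose that the pin $((s,h),z)$ holds, and put $x=zm_t$. The first position of stage $s$ has clock less than $x+h$. Its last position has clock at least $\tau_s-1\ge x+4h$. The stage therefore contains the first position with clock $x+h$ and the first position with clock $x+4h$. These two positions depend only on the pin, so (ii) follows from Lemma 1.

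Since $3d_t/m_t\le30+h/(3n)$, we have
$$g_t\le350\cdot33\,e^{30}\,\nu_s\,(\nu_s/h)^{1/2}.$$
The sum of $(\nu_s/h)^{1/2}$ over the powers of two $h\ge\nu_s$ is less than $4$. Hence $\sum_sb_s+\sum_tg_t\le Cn$, with $C=2(10+4\cdot350\cdot33\,e^{30})$.

If $\rho(w)\le Cn$ we are done. Otherwise take $m^*=90n$ and $\xi=(\rho(w)-Cn)/(90n)$. The event of Lemma 2 is then the whole of $\Omega$, which gives $Pr_{\mathcal A}(w)/p_{\rm opt}\le e^{-\xi}$, as required. □

*Proof of Lemma 1.* Take a path satisfying the conditions, and let $e_t$ be the first position, from $j_t$ on, whose state has level at most $k_{s_t}$. This position is in stage $s_t$, so $e_t<i_{t+1}$ for $t<r$.

Consider the distinct initial segments $X_0\cdots X_{e_t}$ of all such paths. Let $W_t$ be the sum, over these segments, of their weight multiplied by $S(X_0)B(X_{e_t})$. Put $W_0=p_{\rm opt}$. The probability we want is at most $W_r$, because the completions of a segment contribute a factor of at most $B(X_{e_r})$. It is thus enough to prove $W_t\le\varepsilon(s_t,h_t)W_{t-1}$.

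Write $i,j,h,k,\nu$ for $i_t,j_t,h_t,k_{s_t},\nu_{s_t}$. If $t>1$, fix a segment counted in $W_{t-1}$, let $q$ be its last state, and put $\beta=B(q)$. We study its *continuations* to segments counted in $W_t$. If $t=1$, put $\beta=p_{\rm opt}$ and let the continuations be the segments themselves, with $S(X_0)$ included in their weight.

For $i\le y\le j$, let $V(y)$ be the total weight of the distinct paths obtained by cutting the continuations at position $y$. All their states from position $i$ on have level at least $k$. By Property 3, the part of $V(y)$ that ends in a given state $q'$ is at most
$$\beta/B(q')\le\beta\,4^{-\ell(q')}.\tag{2}$$
Choose $i<i'<i''<j$ so that the clock advances by at least $h$ on each of the three intervals.

*First interval.* By (1) and Property 1, the strings $w(x,i']$ with $i\le x<i+h$ are pairwise incomparable. For each such $x$, (2) gives
$$V(i')\le\sum_{\ell(q')\ge k}\beta\,4^{-\ell(q')}P(q',w(x,i']).$$
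Averaging over $x$ and using Property 2,
$$V(i')\le\frac\beta h\sum_{\ell(q')\ge k}4^{-\ell(q')}\le\beta\,4^{-k}\,\frac\nu h.$$

*Second interval.* Let $\Delta\ge0$ be the least integer with $2^\Delta\ge\sqrt{h/\nu}$. Call a state *low* if its level is in $[k,k+\Delta)$, and *high* if its level is at least $k+\Delta$. By the definition of $\nu$, there are at most $2^\Delta\nu$ low states, and
$$\sum_{q'\text{ high}}4^{-\ell(q')}\le4^{-k}2^{-\Delta}\nu.$$
For $i'\le x<i'+h$, we bound the weight reaching a low state at $x$ by $V(i')$, and the weight reaching a high state by (2):
$$V(i'')\le\sum_{q'\text{ low}}V(i')P(q',w(x,i''])+\sum_{q'\text{ high}}\beta\,4^{-\ell(q')}P(q',w(x,i'']).$$
These $h$ strings $w(x,i'']$ are again pairwise incomparable. Averaging over $x$ gives
$$V(i'')\le\beta\,4^{-k}\,\frac\nu h\left(2^\Delta\frac\nu h+2^{-\Delta}\right)\le3\beta\,4^{-k}\left(\frac\nu h\right)^{3/2}.$$

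*Third interval.* The string $w(i'',j]$ contains $\lfloor h/(3n)\rfloor$ disjoint substrings of period sum at least $3n$. By Properties 1 and 2, each has $\mu\le1/3$. Therefore $V(j)\le e^{1-h/(3n)}V(i'')$.

From position $j$, a continuation runs until it first meets a state of level at most $k$. For a given state at $j$, none of these paths extends another, so their total weight is at most $1$. Their last state has $B<4^{k+1}$.

The sum over the continuations of their weight times $B(X_{e_t})$ is thus at most $4^{k+1}V(j)\le\varepsilon(s_t,h_t)\beta$, since $12e<33$. Summing over the segments counted in $W_{t-1}$ ends the proof. □

*Proof of Lemma 2.* We use a function that dominates its own convolution square up to a constant, a device familiar from Chover et al. [1973]. Let $\varphi(\xi)=1$ for $\xi\le0$, and $\varphi(\xi)=e^{-\xi}(1+\xi)^{-2}$ for $\xi\ge0$. It is non-increasing, and for $y\ge0$,
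$$\varphi(\xi-y)\le e^{3y}\varphi(\xi)\quad(\xi\in\mathbb R),\qquad\varphi(\xi+y)\le e^{-y}\varphi(\xi)\quad(\xi\ge0).\tag{3}$$
Moreover, if $\zeta\ge0$ and $u$ ranges over a translate of $\mathbb Z$, then
$$\sum_u\varphi(u)\varphi(\zeta-u)\le17\,\varphi(\zeta).\tag{4}$$
Indeed, a term with $u\le0$ is at most $e^u\varphi(\zeta)$, and a term with $0<u\le\zeta/2$ is at most $4(1+u)^{-2}\varphi(\zeta)$. These add up to less than $8.2\,\varphi(\zeta)$. The terms with $u\ge\zeta/2$ are symmetric.

Let $0\le i\le j\le N$, let $U$ be a set of types with stages in $(i,j]$, and let $x,y$ be real. Denote by $E(i,j,U,x,y)$ the event that $\tau_i\le x$, that $\tau_j\ge y$, and that every occurring type with stage in $(i,j]$ is in $U$. Put $G=\sum_{i<s\le j}b_s+\sum_{t\in U}g_t$. We prove the following by induction on $|U|$.

*Claim. If $m>0$ is at least every $m_t$ with $t\in U$, then $E(i,j,U,x,y)$ is covered by a countable family of certificates, using only types from $U$, of total cost at most $\varphi((y-x-G)/m)$.*

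If $y-x\le G$, the empty certificate suffices. So assume $y-x>G$. If $U$ is empty, then the event is empty by (i). Otherwise choose $t\in U$ with $m_t$ largest, and let $s=s(t)$. It is enough to treat $m=m_t$, as a larger $m$ only weakens the bound. Put
$$\xi=(y-x-G)/m>0,\qquad\zeta=\xi+g_t/m.$$

The part of the event where $t$ does not occur lies in $E(i,j,U\setminus\{t\},x,y)$. By induction it is covered at cost $\varphi(\zeta)$.

Where $t$ occurs, some pin $(t,z)$ holds, so $\tau_{s-1}\ge zm$ and $\tau_s\le(z+1)m+d_t$. Let $U_1$ and $U_2$ consist of the types of $U$ with stage below and above $s$. We are then in both of the events
$$E(i,s-1,U_1,x,zm)\quad\text{and}\quad E(s,j,U_2,(z+1)m+d_t,y).$$
Their numbers $G_1,G_2$ satisfy $G_1+G_2\le G-g_t$. Put $u=(zm-x-G_1)/m$. By induction, the two events are covered at costs at most $\varphi(u)$ and $\varphi(\zeta-u-1-d_t/m)$.

Combine the pin $(t,z)$ with one certificate from each cover, in all possible ways, and sum over $z$. By (3) and (4), the cost is at most
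$$17\,\varepsilon_te^{3+3d_t/m}\varphi(\zeta)\le(g_t/m)\,\varphi(\zeta).$$
The two parts together cost at most
$$(1+g_t/m)\,\varphi(\zeta)\le(1+g_t/m)\,e^{-g_t/m}\varphi(\xi)\le\varphi(\xi).$$
This proves the claim. The lemma follows from (ii) by taking $i=0$, $j=N$, $x=0$, $m=m^*$ and all the types. □

The logarithmic term of Proposition 1 has the right order. Let $y$ be a square-free string of length $n-1$ over $\{a,b,c\}$, which exists by Thue [1906]. From its initial state, let the automaton stop or emit one of $d,e,f$, each with probability $1/4$. After such a letter it spells $y$ and returns. If $x_1\cdots x_D$ is square-free over $\{d,e,f\}$, then $w=x_1y\cdots x_Dy$ is square-free too. So $\rho(w)\ge Dn/2$, while $p_{\rm opt}/Pr_{\mathcal A}(w)=4^D$.

## 4 Solving the inverse problem

We now show that a large period sum is the only obstacle.

**Proposition 2.** *Every string $w$ is the unique consensus string of a* PFA *with $\rho(w)+1$ states and rational probabilities. This* PFA *can be built in polynomial time.*

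**Corollary 2.** *For every string $w$, $\ \rho(w)/C\le\kappa(w)\le\rho(w)+1$.*

The empty string needs one state. For the other strings, Algorithm 1 builds a chain of cycles in which the repetitions are almost free. One additional state $q_*$ then selects the right number of repetitions in all the cycles at once. We write $y[i]$ for the $i$-th letter of $y$.

**Algorithm 1: Making $w$ the consensus string**

**Data:** a string $w$ of length $L\ge1$
**Result:** a PFA whose unique consensus string is $w$

1. Compute the reduced factorisation $y_1\cdots y_r$. Put $\pi_t=\mathrm{per}(y_t)$ and $D_t=|y_t\cdots y_r|$.
2. For each $t$, create *cycle $t$*, with states $(t,i)$ for $0\le i<\pi_t$. The letter $y_t[i+1]$ leads from $(t,i)$ to $(t,(i+1)\bmod\pi_t)$.
3. For $t<r$, let $y_{t+1}[1]$ lead from $(t,|y_t|\bmod\pi_t)$ to $(t+1,1\bmod\pi_{t+1})$. Make $(1,0)$ initial and $(r,|y_r|\bmod\pi_r)$ final, each with weight $1$. Call this automaton $\mathcal D$.
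4. Put $\theta=1/(3|\Sigma|)$, $\ e_t=2\theta^{D_t}$, $\ \gamma=\theta^L$, $\ \Lambda=4L^2/\gamma$ and $\eta=\gamma/(7L^2\Lambda^2)$.
5. Give each transition of $\mathcal D$ that ends in cycle $t$ the weight $x_t=1-\eta(e_1+\dots+e_t)$. Add a copy of it, with the same source and letter, that ends in $q_*$ and has weight $\eta t$.
6. Give $q_*$ final weight $1$ and a loop of weight $\theta$ on every letter.
7. Normalise the weights as in Fact 6, and return the result.

**Analysis:** Let $f(u)$ be the total weight of $u$ before step 7. Since $r\le L$, $e_t<1$ and $e_1=2\gamma$, we have $0<1-\eta L\le x_t\le1-2\eta\gamma$.

- **Fact 1.** The automaton $\mathcal D$ has $\rho(w)$ states and accepts $w$. It is deterministic, because the first letter of $y_{t+1}$ breaks the period $\pi_t$. For an accepted string $u$, let $d_t(u)$ be the number of its transitions that end in cycles $t,\dots,r$. These numbers determine $u$, and $d_t(w)=D_t$.

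- **Fact 2.** Follow $u$ in $\mathcal D$ as far as possible, and let the $i$-th transition end in cycle $t(i)$. Then
$$f(u)=\mathbf 1[\mathcal D\text{ accepts }u]\prod_ix_{t(i)}+\eta\sum_it(i)\,\theta^{|u|-i}\prod_{j<i}x_{t(j)}.$$
The second term is at most $2\eta L$. Also $f(w)\ge1-\eta L^2$.

- **Fact 3.** A string rejected by $\mathcal D$ has $f(u)\le2\eta L<f(w)$. Since $2\eta\gamma\Lambda\le1$, an accepted string longer than $\Lambda$ has
$$f(u)\le(1-2\eta\gamma)^\Lambda+2\eta L\le1-\eta\gamma\Lambda+2\eta L<1-\eta L^2\le f(w).$$

- **Fact 4.** Let $u$ be accepted, with $|u|\le\Lambda$. Expanding Fact 2 to first order in $\eta$ gives
$$|f(u)-1-\eta\,\Phi(u)|\le3(\eta L\Lambda)^2<\eta\gamma/2,$$
where
$$\Phi(u)=\sum_i\Big(t(i)\,\theta^{|u|-i}-e_1-\dots-e_{t(i)}\Big)=\sum_{t=1}^r\ \sum_{j=0}^{d_t(u)-1}(\theta^j-e_t).$$
The first term of Fact 2 contributes at most $(\eta L\Lambda)^2$ to the error, and the second at most $2\eta L\cdot\eta L\Lambda$.

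- **Fact 5.** The number $\theta^j-e_t$ is at least $\gamma$ for $j<D_t$, and at most $-\gamma$ for $j\ge D_t$. Each inner sum is therefore largest exactly when $d_t(u)=D_t$, with a margin of $\gamma$. So $\Phi(u)\le\Phi(w)-\gamma$ for every accepted $u\ne w$. With Facts 3 and 4, this makes $w$ the unique maximiser of $f$.

- **Fact 6.** Let $Z(q)$ be the total weight of all strings from $q$. It is positive. It is finite because the cycles are traversed in order, each has weight less than $1$, and the loops of $q_*$ add up to $1/3$. Multiply each transition from $q$ to $q'$ by $Z(q')/Z(q)$, and divide the final weight of $q$ by $Z(q)$. This is the usual weight pushing [Mohri, 2009]. It yields a PFA that gives $u$ the probability $f(u)/Z((1,0))$.

Step 1 is done by dynamic programming over the suffixes of $w$. All weights have polynomially many bits, and $Z$ is the solution of a rational linear system. This proves Proposition 2. Together with Corollary 1, it shows that Algorithm 1 solves ICS within a constant factor.

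## 5 How many consensus strings are there?

### 5.1 A first count

A factorisation is specified by the first $\mathrm{per}(y_t)$ letters of each piece and by the lengths of the pieces. The number of strings with $|w|\le b$ and $\rho(w)\le R$ is therefore at most
$$(2|\Sigma|)^{R+1}\binom{b+R}{R}.\tag{5}$$

This has two consequences. First, take $R=\lfloor Cn\rfloor$. If some consensus string is known to have length at most $b$, one can be found by evaluating $(2|\Sigma|(1+b/n))^{O(n)}$ candidates. The list of candidates depends only on $n$, $\Sigma$ and $b$, however small $p_{\rm opt}$ is.

Second, let $|\Sigma|\ge2$, and take $b=L$ and $R=\lfloor cL\rfloor$ for a small enough constant $c>0$. For large $L$, (5) is at most $|\Sigma|^{L/2}$. By Corollary 2, all but an exponentially small fraction of the strings of length $L$ have $\kappa(w)=\Theta(L)$. This contrasts with the three states that suffice in the setting of Kjos-Hanssen [2026].

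### 5.2 A tight bound on the growth

For fixed $n$, (5) is a polynomial in $b$ of degree about $Cn$. The true degree can be found exactly.

**Proposition 3.** *For every $n$ there is a number $H(n)$ with the following property. The reduced factorisation of a consensus string of a* PFA *with $n$ states has at most $n-1$ pieces of length $H(n)$ or more.*

**Corollary 3.** *Fix $n\ge1$ and an alphabet of at least two letters. The number of strings of length at most $L$ that are a consensus string of some* PFA *with $n$ states is $\Theta(L^{n-1})$ as $L\to\infty$. The same holds for unique consensus strings.*

*Proof of the proposition.* Let $w$ be a consensus string, of length $L$. Dividing by $p_{\rm opt}$ turns the probabilities of its accepting paths into a distribution $\mathbb P$. We compare $w$ with the strings obtained by deleting a cycle, in the spirit of de la Higuera and Oncina [2013].

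For $i<j$, put
$$z_q=(SM_{w(0,i]})(q)\,(M_{w(j,L]}F)(q)/p_{\rm opt}.$$
Then $\sum_qz_q=Pr_{\mathcal A}(w(0,i]\,w(j,L])/p_{\rm opt}\le1$. The probability that $X_i\cdots X_j$ is a given cycle at $q$, labelled $w(i,j]$, equals $z_q$ times the weight of that cycle.

Let $\varepsilon_q=1-\max_a\delta(q,a,q)$, and let $\varepsilon=\varepsilon_{\hat q}$ be the largest of these numbers. It is positive because some state has $F(q)>0$. Call a step a *jump* if it changes the state. We use four observations.

(a) $\mathbb P(X_i=X_j)\le\mu(w(i,j])$, since $\sum_qz_q\le1$.

(b) If $u$ contains two different letters, then $\mu(u)\le2\varepsilon$. Indeed, from any state, the first two letters produced are equal with probability at least $(1-\varepsilon)^2$.

(c) $\mathbb P(X_i=X_j\text{ and there is a jump in between})\le(j-i)^2\varepsilon^2$. Such a cycle has at least two jumps, and the jumps out of any state have total weight at most $\varepsilon$.

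(d) $\mathbb P(X_i\ne X_{i+1})\ge\varepsilon\,\mathbb P(X_i=X_{i+1}=\hat q)$. With $j=i+1$ and $a=w(i,j]$, the left side is $1-\sum_qz_q\delta(q,a,q)\ge\sum_qz_q\varepsilon_q\ge\varepsilon z_{\hat q}$.

Put $K=10n^4$, let $H>K+Cn$, and suppose that $n$ pieces have length at least $H$. In each of them choose a *window* of $K+1$ consecutive positions, starting just after the first letter of the piece.

Let $i<j$ lie in different windows. Then $w(i,j]$ contains a string $v$ of length at least $H-K$, formed by a suffix of the piece containing $i$ and the first letter of the next piece. The piece containing $i$ has smallest period $\pi\le Cn$, by Corollary 1. The suffixes of $v$ longer than $\pi$ do not have period $\pi$, whereas all their proper prefixes do. They are therefore pairwise incomparable, and $v$ contains two different letters. By (a), (b) and Property 2,
$$\mathbb P(X_i=X_j)\le\min\left(\frac n{H-K-Cn},\ 2\varepsilon\right).\tag{6}$$

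Say that a path *clashes* if some state appears in two different windows. By (6), this has probability at most
$$\alpha=\frac{n^3(K+1)^2}{H-K-Cn},$$
and we take $H$ large enough that $\alpha\le1/2$. Without a clash, the $n$ windows use disjoint sets of states. The path is then constant on every window, and equal to $\hat q$ on one of them.

Let $J$ be the number of jumps among the $nK$ steps inside the windows. Summing (d) over these steps gives $\mathbb E[J]\ge\varepsilon K/2$. Since $J=0$ without a clash, $\mathbb E[J]\le nK\alpha$. Hence
$$\varepsilon\le2n\alpha.\tag{7}$$

We now bound $\mathbb E[J]$ in another way. By (c), the probability that some window contains a cycle with a jump is at most $n(K+1)^2K^2\varepsilon^2$. Suppose that no window does. Then each window has fewer than $n$ jumps, so $J\le n^2$. If moreover $J\ge1$, some window has different states at its two ends. As there are only $n$ states, two ends of different windows must then carry the same state. There are at most $2n^2$ such pairs of ends, so by (6) this has probability at most $4n^2\varepsilon$. Therefore
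$$5n^4\varepsilon=\varepsilon K/2\le\mathbb E[J]\le4n^4\varepsilon+n^2(K+1)^5\varepsilon^2.$$
It follows that $\varepsilon\ge(K+1)^{-5}$. This contradicts (7) once $H$ exceeds a bound that depends only on $n$. □

*Proof of the corollary.* By Corollary 1, there are boundedly many choices for the periodic patterns of the pieces and for the lengths of the pieces shorter than $H(n)$. At most $n-1$ lengths remain to be chosen, which gives $O(L^{n-1})$ strings.

Conversely, there are $\binom L{n-1}$ strings of length at most $L$ that consist of $n-1$ non-empty alternating runs $a^{k_1}b^{k_2}a^{k_3}\cdots$. Each has $\rho\le n-1$, so Proposition 2 applies, with unreachable states added if necessary. □

The same strings show that the upper bound of Corollary 2 is attained. Let $w$ consist of $r$ alternating runs, each of length at least $r\max(r,H(r))$. Its reduced factorisation has at most $r$ pieces, of periods at most $r$. Each run therefore shares at least $\max(r,H(r))$ letters with some piece, and that piece must be a power of one letter. So there are $r$ pieces of length at least $H(r)$. Hence $\rho(w)=r$ and, by Proposition 3, $\kappa(w)=r+1$.

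## 6 Conclusion

Summing over paths can make a consensus string arbitrarily longer than the Viterbi string, but only through repetition. Some best path has fewer than $n$ letters, and every consensus string has $O(n)$ letters once its periodic pieces are contracted. Up to the constant factor, there is no other restriction.

The constant $C$ given by our proof is close to $10^{18}$. We made no attempt to reduce it, and we do not claim that the enumeration of Section 5.1 is practical. Finding the best constant is an open problem, as is the complexity of computing $\kappa(w)$ exactly. It would also be interesting to know what replaces the period sum for probabilistic context-free grammars, where repetitions can be nested.
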